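# How Adaptive Must Utility Elicitation Be? Rounds versus Queries in Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many rounds of questions are needed to elicit an optimal policy in a decision tree. The Decision Maker maximizes expected utility and may be asked to compare any two lotteries. We first prove a lower bound for randomized strategies on every *rich* instance, that is, one where the admissible utilities can make all policies tie and can perturb the leaves independently. Every tree shape has rich instances, even with increasing utilities. We then give an algorithm which, on every rich instance, finds an optimal policy in no more rounds than the best strategy with a given query budget, while asking only polynomially more queries. In the worst case over trees with $n$ leaves, exact optimization in a fixed number $r$ of rounds takes $2^{\Theta(n^{1/r})}$ queries. With polynomially many queries, $(1+o(1))\log n/\log\log n$ rounds are necessary and sufficient, and $O(n)$ queries already achieve this. The trade-off extends, up to polynomial changes in the number of queries, to near-optimal policies.

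## 1 Introduction

Incremental preference elicitation chooses each question in the light of the previous answers, so that the Decision Maker (DM) is only asked about what matters for the problem at hand [Chajewska *et al.*, 2000; Wang and Boutilier, 2003]. Benabbou and Perny [2017] brought this approach to decision trees. By inserting standard gamble queries into backward induction, they obtain a policy with regret at most $\delta$ after $O(n\log(n/\delta))$ queries on a tree of size $n$. These queries are asked one at a time.

When the DM answers questionnaires, or is only available for a few sessions, the number of *rounds* of questions matters too; see e.g. [Bıyık and Sadigh, 2018]. The aim of this paper is to determine how much of the adaptivity can be removed, and at what cost in queries. We allow comparisons between arbitrary lotteries, so our lower bounds hold whichever lotteries a procedure chooses to present.

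We consider a decision tree $T$ with $n$ leaves and at least one decision node. Decision nodes have two children, since larger choices can be split. Chance nodes have at least two children, each with positive probability. Each leaf $x$ carries a lottery $\ell_x$, which may be a sure outcome. We identify a *policy at a node* with the set of leaves that it may reach. Thus a policy at a chance node is a union of one policy at each child, and a policy at a decision node is a policy at one of its children. The policies of $T$ are those at the root. No policy at a node contains another one.

The DM has an unknown utility $u$ in a known set $U$. Utilities take values in $[0,1]$, with $u(o^\bot)=0$ and $u(o^\top)=1$ for the worst and best outcomes. Write $f(\ell,u)$ for expected utility, and $p_x$ for the product of the probabilities on the path to $x$. The value of a policy $\pi$ of $T$ is
$$f(\pi,u)=\sum_{x\in\pi}p_xf(\ell_x,u),\qquad\text{where }\sum_{x\in\pi}p_x=1.$$

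A *query* presents two lotteries and reveals the sign of $f(\ell,u)-f(\ell',u)$. An *$r$-round strategy* asks $r$ batches of queries, each depending only on the answers to earlier batches, and then returns a policy. For $\delta\in[0,1]$, let $Q_r(T,\delta)$ be the least positive integer $q$ with the following property: some randomized $r$-round strategy asks at most $q$ queries in all and, for every $u\in U$, returns a policy within $\delta$ of the optimum with probability at least $2/3$. This is less demanding than certifying a max regret of at most $\delta$. All our upper bounds are deterministic, and logarithms are in base 2.

In the first part of the paper, we attach an integer $N_r(T)$ to the shape of the tree and prove that $Q_r(T,0)\ge N_r(T)/12$ on rich instances, together with a version for $\delta>0$ (Section 2). In the second part, we give an algorithm showing that $Q_r(T,0)\le 4rn^2N_r(T)^6$ on all instances (Section 3). The lower bound is therefore polynomially tight on each rich instance, with exactly the same number of rounds. Finally, we determine the worst case over all trees of a given size (Section 4).

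Counting rounds of comparisons goes back to Valiant [1975]. Parallel tree contraction [Miller and Reif, 1985] solves our problem in $O(\log n)$ rounds, and both of our algorithms develop that idea. Cohen-Addad *et al.* [2025] study linear optimization through comparisons of feasible solutions, and report an exponential lower bound for one-round algorithms for weighted minimum cut. Mulmuley and Shah [2001] derive a parallel lower bound for shortest paths from one-parameter instances with superpolynomially many breakpoints. That route is closed here, because the optimal value of a decision tree has at most $n$ linear pieces along any line of utilities. Hiding one layer of a random instance from each round is a classical principle [Karp *et al.*, 1988; Nemirovski, 1994]. Our contribution is to make it work against arbitrary lottery comparisons, and to show that the resulting obstruction is essentially the only one on every tree shape. We know of no earlier superconstant lower bound on rounds for polynomially many such comparisons in decision trees.

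## 2 Hiding the Optimal Policy

A lower bound needs enough initial uncertainty about the DM. We use the following condition.

**Definition 1.** *The instance $(T,U)$ is $\theta$-rich, for $\theta>0$, if there are a constant $c$ and an affine map $w\mapsto u_w$ from $[-\theta,\theta]^n$ into $U$ such that $f(\pi,u_w)=c+\sum_{x\in\pi}w_x$ for every policy $\pi$ of $T$. It is rich if it is $\theta$-rich for some $\theta$.*

**Example 1.** Take any tree and let $p_{\min}=\min_xp_x$. If the leaves carry distinct outcomes whose utilities are unconstrained, the instance is $(p_{\min}/2)$-rich.

For monetary outcomes, let $U$ consist of all normalized increasing functions on $[-n-1,n+1]$. Put on leaf $i\in\{1,\dots,n\}$ the *fair bet* $(-i,\frac12;i,\frac12)$. Define $u_w$ by linear interpolation from the two endpoint values, $u_w(0)=\frac12$, and
$$u_w(\pm i)=\frac12\pm\frac{i}{2n+2}+\frac{w_i}{p_i}.$$
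If $\|w\|_\infty\le p_{\min}/(8n)$, consecutive values increase by at least $\frac1{2n+2}-\frac1{4n}>0$. Bet $i$ has expected utility $\frac12+w_i/p_i$. Hence this instance is $(p_{\min}/(8n))$-rich.

A *cycle* is the union of two policies taken at the two children of one decision node. Our adversary discards leaves at random, in such a way that no given cycle is likely to survive the next step.

**Definition 2.** *Let $E$ be a tree with leaf set $R_0$, and let $N\ge1$ and $t\ge0$ be integers. An $(N,t)$-chain on $E$ is a random sequence $R_0\supseteq R_1\supseteq\dots\supseteq R_t$ such that, for every cycle $Z$ and every $j\in\{1,\dots,t\}$,*
$$\Pr[Z\subseteq R_j\mid R_1,\dots,R_{j-1}]\le 1/N. \tag{1}$$
*The chain is closed if (1) also holds for every policy $Z$ of $E$. Its yield is the minimum, over its realizations, of the number of policies of $E$ contained in $R_t$.*

For a given $N$, let $\beta_t(E)$ be the largest yield of an $(N,t)$-chain, and $\alpha_t(E)$ the largest yield of a closed one. Both $\alpha_0(E)$ and $\beta_0(E)$ equal the number of policies. We always have $0\le\alpha_t\le\beta_t$. Keeping one fixed policy shows that $\beta_t\ge1$.

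**Definition 3.** *$N_r(T)$ is the largest integer $N$ such that $T$ has an $(N,r)$-chain of yield at least 2.*

The value $N=1$ is always possible. The union of two distinct policies contains a cycle, so $N_r(T)$ is at most the number of cycles.

It will be convenient to treat several subtrees together. A *bundle* is a set of nodes, none an ancestor of another, any two of which have a chance node as lowest common ancestor. We regard a bundle as a tree by placing a chance node above its members; probabilities play no role in Definition 2. The empty bundle has one policy, which is empty.

**Proposition 1 (Composition).** *For fixed $N$ and $t$:*

*(a) If $E$ joins $E_1$ and $E_2$ by a chance node, or is a bundle partitioned into $E_1$ and $E_2$, then $\beta_t(E)\ge\beta_t(E_1)\beta_t(E_2)$ and $\alpha_t(E)\ge\alpha_t(E_1)\beta_t(E_2)$.*

*(b) If $E$ joins $E_1$ and $E_2$ by a decision node, then $\alpha_t(E)\ge\alpha_t(E_1)+\alpha_t(E_2)$ and $\beta_t(E)\ge\alpha_t(E_1)+\beta_t(E_2)$.*

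*(c) Replacing a decision node by one of its children does not increase $\alpha_t$ or $\beta_t$.*

*(d) If $\alpha_t(E)\ge N$, then $\alpha_{t+1}(E)\ge1$.*

*Proof.* For (a) and (b), take the termwise union of independent chains on $E_1$ and $E_2$. By independence, each keeps its guarantees (1) when we condition on both histories.

In (a), yields multiply, every cycle lies in one part, and every policy contains a policy of $E_1$. In (b), yields add, every policy belongs to one part, and every new cycle contains a policy of $E_1$. Taking the chains closed where $\alpha_t$ appears gives the four inequalities.

For (c), the case $t=0$ is clear. Otherwise, use the sets $R_1,\dots,R_t$ of the smaller tree in the larger one. The additional cycles and policies are never contained in these sets.

For (d), extend a closed chain by choosing $R_{t+1}$ uniformly among the policies contained in $R_t$. A policy contains no cycle and no other policy, so the extended chain is closed. □

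To turn a chain into a hard distribution of utilities, we associate a two-terminal directed network with $T$. A leaf becomes an arc, a chance node composes its children in series, and a decision node composes them in parallel. The network has $n$ arcs and at most $n+1$ vertices.

By induction, the simple paths between the terminals, even when directions are ignored, are all directed and are exactly the policies. A simple undirected cycle stays inside one part of a series composition. In a parallel composition, it either stays inside one part or consists of one terminal-to-terminal path in each. Hence the simple undirected cycles are exactly the cycles defined above.

For $a\in\mathbb R^n$ and a vertex $v$, let $\operatorname{div}_a(v)$ be the sum of $a_x$ over the arcs entering $v$, minus the sum over the arcs leaving $v$.

**Proposition 2.** *If $\|a\|_\infty=1$, then either $|\operatorname{div}_a(v)|\ge1/(2n)$ for some vertex $v$, or there is a cycle $Z$ with $|a_x|\ge1/(2n)$ for all $x\in Z$.*

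*Proof.* Suppose that the arcs with $|a_x|\ge1/(2n)$ form a forest. Remove from it an arc $x^*$ with $|a_{x^*}|=1$, and let $W$ be the vertex set of the component containing the head of $x^*$. Then $|W|\le n$, and $x^*$ is the only arc of the forest with exactly one end in $W$. Therefore
$$\Big|\sum_{v\in W}\operatorname{div}_a(v)\Big|\ge1-\frac{n-1}{2n}>\frac12,$$
which gives the first alternative. □

We can now prove the lower bound. When $\delta=0$, negative powers of $\delta$ are read as $+\infty$.

**Proposition 3 (Lower bound).** *For every $\theta$-rich instance and every $r\ge1$,*
$$Q_r(T,\delta)\ge\min\left\{\frac{N_r(T)}{12},\ \frac1{288n^2}\Big(\frac{\theta}{6\delta}\Big)^{1/r}\right\}.$$

*Proof.* Let $N=N_r(T)$, and consider a strategy whose budget $q\ge1$ is smaller than both terms. Set
$$\rho=\frac1{288n^2q},\qquad \varepsilon_j=\frac\theta6\rho^{j-1}\quad(1\le j\le r+1).$$
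Then $\varepsilon_{r+1}>\delta$.

*The random utility.* Draw an $(N,r)$-chain of yield at least 2, and let $R_{r+1}$ be uniform among the policies contained in $R_r$. For each $j\le r+1$, draw a potential $\phi_j(v)$ uniformly in $[0,1]$ for each vertex, and a penalty $\xi_j(x)$ uniformly in $[1,2]$ for each arc. These variables are independent of one another and of the chain. Define
$$z_j(x)=\phi_j(\operatorname{head}x)-\phi_j(\operatorname{tail}x)-\xi_j(x)\mathbf 1[x\notin R_j],\qquad w^j=\sum_{i\le j}\varepsilon_iz_i,$$
and let $w=w^{r+1}$. Since $\|z_j\|_\infty\le3$ and $\rho\le1/2$,
$$\|w^j\|_\infty\le\theta,\qquad \|w-w^j\|_\infty\le6\rho\varepsilon_j. \tag{2}$$

The DM has utility $u_w$. The potentials telescope along a path, so they contribute the same amount to every policy. The policy $R_{r+1}$ pays no penalty. Any other policy has a leaf outside $R_{r+1}$, and pays at least $\varepsilon_{r+1}>\delta$. Thus the strategy succeeds only if it returns $R_{r+1}$.

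*A modified run.* Run the strategy with the same coins, but answer the queries of round $j$ according to $u_{w^j}$. If inconsistent answers leave it undefined or make it exceed its budget, stop it with an arbitrary policy. This run does not use the final draw of $R_{r+1}$, so it returns $R_{r+1}$ with probability at most $1/2$.

*Comparing the two runs.* By Definition 1, a query asks for the sign of an affine function $g(w)=\langle a,w\rangle+b$. Queries with $a=0$ receive the same answer in both runs, so assume that $\|a\|_\infty=1$. Call a query of round $j$ of the modified run *unstable* if $|g(w^j)|\le6n\rho\varepsilon_j$. By (2), if no query is unstable, the two runs coincide.

Condition on the coins and on $(R_i,\phi_i,\xi_i)_{i<j}$. This fixes $w^{j-1}$ and all the queries of round $j$. For one such query, $g(w^j)$ is an affine expression in the new uniform variables:

- the coefficient of $\phi_j(v)$ is $\varepsilon_j\operatorname{div}_a(v)$;
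- the coefficient of $\xi_j(x)$ is $-\varepsilon_ja_x\mathbf 1[x\notin R_j]$.

By Proposition 2 and (1), with probability at least $1-1/N$ over $R_j$, some coefficient has absolute value at least $\varepsilon_j/(2n)$. Given such an $R_j$, fix all the other variables. Then $g(w^j)$ is uniform on an interval of length at least $\varepsilon_j/(2n)$, so the query is unstable with probability at most $24n^2\rho$.

The expected number of unstable queries is therefore at most $q(1/N+24n^2\rho)<1/6$. Hence the strategy succeeds with probability less than $1/2+1/6$ on the random utility, and so also on some fixed $u\in U$. □

**Example 2.** Suppose that the root offers either a leaf or a chance node followed by one of $k$ decisions, each between two leaves. Put fair bets on the leaves. Two rounds and $k+1$ queries suffice: settle the $k$ final decisions, then the root. On the other hand, the chance node has $2^k$ policies, so rules (d) and (b) give $N_1(T)\ge2^k$. Exact optimization in one round thus needs at least $2^k/12$ queries.

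## 3 Round-Optimal Elicitation in Decision Trees

We now show that an efficient $r$-round strategy exists whenever $N_r(T)$ is small. Our algorithm only compares policies at a common decision node, through the lotteries that they induce from that node.

Number the leaves. When the DM is indifferent between two distinct policies, we prefer the one containing the first leaf of their symmetric difference. This gives a strict total order on the policies at each node. Let $\pi^*$ be the best policy of $T$. At every node that it reaches, $\pi^*$ uses the best policy at that node, since an exchange would otherwise improve it.

The algorithm maintains a set $S$ of *live* leaves, which is a union of policies of $T$. A node is live if its subtree has a live leaf. Let $\Pi_S(v,x)$ be the set of policies at $v$ that contain $x$ and are contained in $S$. Two leaves that exclude one another are confronted whenever there are few ways of completing them.

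**Algorithm 1: Batched elimination.**

**Input:** a tree $T$; an integer $K\ge1$.

1. Set $M\leftarrow2K^2$, and let $S$ be the set of all leaves.
2. **While** $S$ contains at least two policies of $T$:
   1. Select every pair $\{x,y\}\subseteq S$ whose lowest common ancestor is a decision node $D$ with $|\Pi_S(D,x)|\cdot|\Pi_S(D,y)|\le M^3$.
   2. In a single round, for all selected pairs, ask the DM to compare each member of $\Pi_S(D,x)$ with each member of $\Pi_S(D,y)$.
   3. For each selected pair, mark $x$ if some member of $\Pi_S(D,y)$ beats all members of $\Pi_S(D,x)$, and mark $y$ otherwise.
   4. Replace $S$ by the union of the policies of $T$ that are contained in $S$ and have no marked leaf.
3. **Return** the remaining policy.

No leaf of $\pi^*$ is ever marked, so any returned policy is optimal. A round has at most $\binom n2M^3\le4n^2K^6$ queries. The counts, the lists of policies and the update of $S$ are obtained by dynamic programming on the tree, in time polynomial in its size and in $K$.

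It remains to bound the number of rounds. We do so by extracting a chain from any long execution. Fix an execution, and let $S_t$ be the live set after $t$ rounds, kept constant after termination. For a node or bundle $B$, let $P_t(B)$ be the number of its policies contained in $S_t$. Since $S_t$ is a union of policies, all children of a live chance node are live. Moreover, $P_t$ is positive at live nodes and does not increase from a node to its descendants.

**Proposition 4.** *Let $\alpha$ and $\beta$ refer to $N=K+1$. For every $t\ge0$ and every bundle $B$ whose nodes are live after $t$ rounds:*

*(i) if $P_t(B)>M$, then $\alpha_{t+1}(B)\ge1$;*

*(ii) if $P_t(B)\ge2$, then $\beta_t(B)\ge2$.*

*Proof.* We use induction on $t$. For $t=0$, we have $P_0=\alpha_0=\beta_0$, and both statements follow, using rule (d) and $M\ge K$.

Let $t\ge1$. All nodes and bundles below are live after round $t$. Call $B$ *heavy* if $P_{t-1}(B)>M$, and *light* otherwise. By induction, a heavy bundle has $\alpha_t(B)\ge1$.

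Let $e(B,x)$ be the number of policies of $B$ that contain $x$ and are contained in $S_{t-1}$. Suppose that $x,y\in S_t$ lie below the two children $v_1,v_2$ of a decision node, respectively. This pair was not selected in round $t$, so
$$e(v_1,x)\,e(v_2,y)>M^3. \tag{3}$$
In the subtree of a light node, both factors are at most $M$. Hence no decision node there keeps two live children. It follows that light nodes, and therefore light bundles, have $P_t=1$.

*Claim.* For every heavy bundle $B$, there are integers $a,b$ such that
$$a\le\alpha_t(B),\qquad b\le\beta_t(B),\qquad 1\le a\le b\le2a,\qquad P_t(B)\le ab, \tag{4}$$
and at least one of the following holds:

- **(Slack)** $a=b$ or $P_t(B)<ab$;
- **(Exposure)** some $x\in S_t$ lying below a heavy member of $B$ satisfies $e(B,x)\le M^2$.

We prove the claim by induction on the total number of nodes in the subtrees of $B$. If $P_t(B)=1$, take $a=b=1$. Otherwise, choose $v\in B$ with $P_t(v)\ge2$. This node is heavy and is not a leaf. Let $A=B\setminus\{v\}$.

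*Case 1: $A$ is heavy.* Let $(a_1,b_1)$ and $(a_2,b_2)$ be the pairs for $\{v\}$ and $A$, and set
$$a=\max\{a_1b_2,\,b_1a_2\},\qquad b=b_1b_2.$$
Rule (a) and $P_t(B)\le a_1a_2b\le ab$ give (4). If $a\ne b$, then $a_1<b_1$ and $a_2<b_2$, so $a>a_1a_2$. Thus Slack holds.

In the remaining cases, $A$ is light, so $P_t(B)=P_t(v)$. By rule (a) and $\beta_t(A)\ge1$, lower bounds on $\alpha_t(v)$ and $\beta_t(v)$ also hold for $B$.

*Case 2: $v$ is a chance node, or a decision node with one live child.* Form $B'$ by replacing $v$ with its live children. Then $P_t(B')=P_t(B)\ge2$, so $B'$ is heavy. Expanding a chance node changes neither policies nor cycles, and rule (c) covers a decision node. Hence the pair for $B'$ satisfies (4) for $B$.

Slack carries over from $B'$ to $B$. A leaf $x$ witnessing Exposure for $B'$ lies below $v$, since the members of $A$ are light. Then $e(B,x)=e(B',x)$, so Exposure carries over too.

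*Case 3: $v$ is a decision node with two live heavy children.* From their pairs, set
$$a=a_1+a_2,\qquad b=\max\{a_1+b_2,\,b_1+a_2\}.$$
Then $a\le b\le2a$, and
$$ab\ge a_1(b_1+a_2)+a_2(a_1+b_2)>a_1b_1+a_2b_2\ge P_t(B).$$
With rule (b), this proves (4) and Slack.

*Case 4: $v$ is a decision node with two live children $v_1,v_2$, and $v_2$ is light.* Choose $y\in S_t$ below $v_2$, so that $e(v_2,y)\le M$. By (3), every $x\in S_t$ below $v_1$ has $e(v_1,x)>M^2$. Thus $v_1$ is heavy and does not satisfy Exposure. Its pair $(a_1,b_1)$ must therefore satisfy Slack.

We have $P_t(B)=P_t(v_1)+1$. If $P_t(v_1)<a_1b_1$, keep the pair $(a_1,b_1)$, which satisfies (4) by rule (c). Otherwise $a_1=b_1$, and we take $(a_1,a_1+1)$. This satisfies (4) by rule (b), because $\beta_t(v_2)\ge1$ and $a_1^2+1\le a_1(a_1+1)$. In both situations,
$$e(B,y)=P_{t-1}(A)\,e(v_2,y)\le M^2,$$
and $y$ lies below the heavy node $v$. So Exposure holds, and the claim is proved.

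Finally, suppose that $P_t(B)\ge2$. Then $B$ is heavy, and (4) gives $b^2\ge2$, which proves (ii). If $P_t(B)>M=2K^2$, then (4) gives $2a^2>2K^2$. Hence $\alpha_t(B)\ge K+1=N$, and rule (d) proves (i). □

We obtain the main result of the paper.

**Proposition 5 (Instance-wise optimality).** *For every tree and every $K\ge N_r(T)$, Algorithm 1 returns an optimal policy within $r$ rounds. Consequently:*

*(i) Suppose that some randomized strategy finds an optimal policy of a rich instance in $r$ rounds with $q\ge1$ queries, with success probability at least $2/3$. Then Algorithm 1 with $K=12q$ does so in at most $r$ rounds, with $O(n^2q^6)$ queries per round.*

*(ii) On a $\theta$-rich instance whose tree involves $m$ outcomes,*
$$\min\left\{\frac{N_r(T)}{12},\ \frac{(\theta/6)^{1/r}\delta^{-1/r}}{288n^2}\right\}\le Q_r(T,\delta)\le\min\left\{4rn^2N_r(T)^6,\ rm\,\delta^{-1/r}\right\}.$$
*The upper bound does not require richness.*

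*Proof.* If two policies remain after $r$ rounds, Proposition 4(ii) at the root gives $N_r(T)\ge K+1$. This proves the first assertion. Statement (i) follows because Proposition 3 gives $N_r(T)\le12q$.

In (ii), only the term $rm\delta^{-1/r}$ remains to be justified. A standard gamble compares an outcome $o$ with $(o^\top,\lambda;o^\bot,1-\lambda)$, and hence $u(o)$ with $\lambda$. In each round, use such queries to divide the current interval for each $u(o)$ into $\lceil\delta^{-1/r}\rceil$ equal parts. This takes at most $\delta^{-1/r}$ queries per outcome. After $r$ rounds, the midpoints estimate the value of every policy within $\delta/2$. Backward induction on the midpoints thus loses at most $\delta$. □

The last procedure is a batched form of the bisection used by Benabbou and Perny [2017]. When $r$, $m$ and $1/\theta$ are polynomial in $n$, statement (ii) says that either this procedure or Algorithm 1 is within a polynomial of the best $r$-round strategy.

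## 4 Worst-Case Trees

We now express the trade-off in terms of the size of the tree. For the upper bounds, we use a form of tree contraction [Miller and Reif, 1985] that enumerates the policies of small pieces. A decision node is *open* if both its children are live.

**Proposition 6.** *Suppose that at most $s$ decision nodes are open, and let $k\ge1$ be an integer. One round of at most $s16^k$ queries suffices to leave at most $4s/k$ open nodes, while keeping $\pi^*$.*

*Proof.* Remove the nodes that are not live, and bypass decision nodes with one child. Call a node *large* if its subtree contains at least $k$ decision nodes, and *small* otherwise. A bundle whose subtrees contain $j$ decision nodes has at most $2^j$ policies.

There are at most $s/k$ large nodes with no large child, since their subtrees are disjoint. Hence at most $s/k$ nodes have two or more large children. The nodes with exactly one large child form at most $2s/k$ maximal paths.

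At a decision node with no large child, at most $4^k$ comparisons identify the worse child, which we delete.

On each maximal path, call the small child of a decision node its *exit*. Give weight 1 to each decision node of the path. Give each chance node a weight equal to the number of decision nodes in the subtrees of its small children. The total weight over all paths is at most $s$. Group the decision nodes of a path according to $\lfloor\omega/k\rfloor$, where $\omega$ is the weight strictly above the node on that path. There are at most $3s/k$ groups in all, each with at most $k$ members.

Let $D$ be above $D'$ in one group. At most $2^k$ policies at $D$ take the exit of $D$. At most $4^k$ policies at $D$ take the exit of $D'$, since the weight between the two nodes is less than $k$. Comparing these two families takes at most $8^k$ queries, and shows that one of the two exits is not used by $\pi^*$. We do this for all pairs in each group, and delete every exit so excluded.

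At most one node per group stays open. With the nodes having two large children, this leaves at most $4s/k$ open nodes. Each decision node accounts for at most $k8^k\le16^k$ queries, and all queries can be asked together. □

Let $Q_r^*(n,\delta)$ be the maximum of $Q_r(T,\delta)$ over trees with at most $n$ leaves, each carrying at most two monetary outcomes, when $U$ is the set of normalized increasing utilities. These are ordinary decision trees with at most $2n$ outcome nodes.

**Proposition 7 (Worst-case trade-off).** *For all $n\ge2$, $r\ge1$ and $\delta\in[0,1]$,*
$$\min\left\{\frac{2^{(n/2)^{1/r}}}{48},\ \frac{\delta^{-1/r}}{6912\,n^4}\right\}\le Q^*_r(n,\delta)\le\min\left\{80\,n\,2^{16n^{1/r}},\ 2rn\,\delta^{-1/r}\right\}.$$
*In particular, $Q_r^*(n,0)=2^{\Theta(n^{1/r})}$ for every fixed $r$.*

*Proof.* On the upper bound: the second term comes from Proposition 5. For the first, apply Proposition 6 $r$ times with $k=\lfloor4n^{1/r}\rfloor+1\ge5$. There are initially fewer than $n$ decision nodes, and $n(4/k)^r<1$, so only $\pi^*$ remains. The number of queries is at most
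$$n16^k\sum_{j\ge0}(4/k)^j\le5n16^k\le80\,n\,2^{16n^{1/r}}.$$

On the lower bound: let $k=\lfloor(n/2)^{1/r}\rfloor$. We may assume that $k\ge2$, since the bound is otherwise below 1. Let $H_0$ be a leaf. Let $H_{t+1}$ be a uniform chance node with $k$ children:

- one copy of $H_t$;
- $k-1$ decision nodes, each offering a copy of $H_t$ or a leaf.

Then $H_t$ has $2k^t-1$ leaves. Let the root of $T$ offer $H_r$ or a leaf, and put fair bets on all leaves. This tree has $2k^r\le n$ leaves and $p_{\min}=k^{-r}$. By Example 1, it is $(1/(4n^2))$-rich.

Take $N=2^{k-1}$. We have $\alpha_0(H_0)=1$. If $\alpha_t(H_t)\ge1$, rule (b) gives $\beta_t\ge2$ at each of the $k-1$ new decision nodes. Rule (a) then gives $\alpha_t(H_{t+1})\ge N$, and rule (d) gives $\alpha_{t+1}(H_{t+1})\ge1$. By induction and rule (b), $\beta_r(T)\ge2$. Hence $N_r(T)\ge2^{k-1}$.

Proposition 3 now gives the result, since $k-1\ge(n/2)^{1/r}-2$ and $(24n^2)^{1/r}\le24n^2$. □

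The number of rounds needed with a polynomial budget can be determined including its leading constant.

**Proposition 8.** *An optimal policy of any tree with $n$ leaves can be found with $O(n)$ queries in $(1+o(1))\log n/\log\log n$ rounds. Conversely, fix $C$ and let $\delta\le n^{-\log n}$. If $Q_r^*(n,\delta)\le n^C$, then $r\ge(1-o(1))\log n/\log\log n$.*

*Proof.* On the upper bound: set $y_0=1$, and apply Proposition 6 successively with
$$k_t=\max\{8,\lfloor(\log y_t)/8\rfloor\},\qquad y_{t+1}=y_tk_t/4\ge2y_t.$$
After $t$ rounds, at most $n/y_t$ nodes are open. The next round uses at most $(n/y_t)\max\{16^8,\sqrt{y_t}\}$ queries, and these quantities sum to $O(n)$.

Let $L=\log n$. After $\lceil L/(\log L)^2\rceil$ rounds, we have $\log y_t\ge L/(\log L)^2$. Each later round increases $\log y_t$ by $\log(k_t/4)\ge(1-o(1))\log L$. Thus $y_t>n$ after $(1+o(1))L/\log L$ rounds.

On the lower bound: we may assume that $r\le\log n/\log\log n$. Then $\delta^{-1/r}\ge n^{\log\log n}$, so the second term in the lower bound of Proposition 7 exceeds $n^C$ for large $n$. The first term must therefore be at most $n^C$. This gives $(n/2)^{1/r}\le C\log n+6$, that is,
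$$r\ge\frac{\log n-1}{\log(C\log n+6)}.\qquad\square$$

**Example 3.** The numerical tests of Benabbou and Perny [2017] use perfect binary trees that alternate decision and chance nodes. To obtain this shape, let $T_1$ be a decision between two leaves. Let $T_{j+1}$ be a decision between two chance nodes, each leading to two copies of $T_j$. Put fair bets on the leaves of $T_h$. With $\gamma=2^{\lceil h/r\rceil}$, we have
$$2^{\gamma/2-5}\le Q_r(T_h,0)\le4^{\gamma+h}.$$

For the upper bound, note that $T_j$ has $2^{2^j-1}$ policies. Settle $\lceil h/r\rceil$ decision levels per round, with at most $4^\gamma$ comparisons at each of the fewer than $4^h$ decision nodes.

For the lower bound, let $s=\lceil h/r\rceil-1$, which we may assume positive, and let $N=2^{2^s-1}=\alpha_0(T_s)$. Rules (a) and (b) give $\alpha_t(T_{j+1})\ge2\alpha_t(T_j)^2$, so $s$ further levels raise a yield of 1 to $N$. Using rule (d) every $s$ levels gives $\alpha_r(T_{rs})\ge1$. Since $rs<h$, we get $\beta_r(T_h)\ge2$, and Proposition 3 applies.

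## 5 Conclusion

We have determined how far the interleaving of elicitation and search can be shortened in decision trees. On every rich instance, one combinatorial parameter gives the cost of exact optimization in $r$ rounds up to a polynomial. A simple elimination algorithm meets this bound with no extra round. In the worst case, a linear number of queries achieves $(1+o(1))\log n/\log\log n$ rounds, and no polynomial budget improves the leading term.

Two questions remain. The first is to reduce the polynomial gap in Proposition 5. Because of this gap, our lower bounds for $\delta>0$ are informative only for small tolerances. The second concerns utilities with few parameters. A spline basis of fixed size does not give rich instances on trees with many decision nodes, so our upper bounds apply there but fewer rounds may suffice.
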